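\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Private Prediction Markets That Aggregate Information\\ in Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private prediction market should conceal what each participant believes and still forecast well. Existing designs conceal single trades, and their guarantees do not say what the price reveals when traders are strategic. We give two markets that conceal each participant's entire trading strategy: a one-shot call market with pure $\eps$-differential privacy and a dynamic market with concentrated differential privacy. Neither has a fixed fee or a bid-ask spread, neither uses the prior, and each loses at most $2/\eps$ in expectation however many people trade. We prove an efficiency inequality for these markets that holds for every information structure and every Nash equilibrium. In the dynamic market, it bounds the disagreement between the traders and the price, summed over all traders, independently of their number. We then prove two optimality results. When signals are independent given the outcome, every equilibrium learns the outcome with the same sample complexity, up to a constant factor, as the best private algorithm that knows the prior and is handed the true signals. When traders have private stakes in the forecast itself, we determine up to a constant factor how many traders are needed in a standard model of weak signals. Our markets attain this number in every equilibrium, while no mechanism with bounded payments, private or not, does better in any equilibrium.
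\end{abstract}

\section{Introduction}

Firms run prediction markets because their employees know things that management does not. Employees also have reasons to keep those things to themselves. A bet against a project can anger its leader, and a low price can get the project canceled. Markets at Google and other firms have forecast well but have also shown a bias toward optimism~\citep{CZ15}.

\citet{CPV16} proposed differential privacy as a remedy. They asked for markets that predict accurately although no participant has much effect on anything others can see. They built a private wagering mechanism, and they showed that a cost-function market maker who adds trade-independent noise cannot combine a useful privacy guarantee with bounded loss over an unbounded stream of trades. \citet{FW18} restored bounded loss with a transaction fee.

These results leave the original goal open in two ways. First, the dynamic guarantees cover one trade, whereas an employee who trades often needs her whole record protected. Second, the results do not show that the forecast is accurate. At most, they show that the noisy price is near the price that the same trades would produce without noise. Whether those trades carry information is a question about equilibrium. A trader may bluff, wait, trade against the noise, or push the price toward a number that suits her. Even without privacy, general aggregation theorems for strategic traders are asymptotic~\citep{Ost12}.

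We address both points. We study a one-shot call market and a dynamic market in which the price takes a small random step each round, biased by the total order. In both, a participant may trade at most one share in total, her entire strategy is protected, and the market maker's expected loss is at most $2/\eps$.

Our main result, Theorem~\ref{thm:main}, says that the prices in these markets leave little profit unclaimed. It holds for every prior and every Nash equilibrium, and it extends to traders who optimize imperfectly or have outside stakes in the price. For example, let $\theta_{i,t}$ be trader $i$'s posterior in round $t$ of the dynamic market and let $p_t$ be the price. Without outside stakes, every equilibrium satisfies
\begin{equation}\label{eq:intro}
\frac1T\sum_{t=1}^T\ \sum_{i=1}^n\E\min\bigl\{(\theta_{i,t}-p_t)^2,\ 8\eps\,|\theta_{i,t}-p_t|\bigr\}\ \le\ 32 .
\end{equation}
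The bound is on the sum over traders, not the average. Signals may be arbitrarily correlated and may arrive over time.

We next compare the markets with the best possible alternatives. Suppose that signals are independent given the outcome. What a private algorithm can learn from the true signals is then governed by a single number $\Gamma$, essentially the quantity identified by \citet{CKMSU19}: error $\beta$ under pure privacy requires $\Gamma=\Omega(\log(1/\beta))$. In every equilibrium, each of our markets has error $O(\Gamma^{-1/2})$, and a majority vote over call markets has error $\beta$ once $\Gamma$ exceeds a constant times $\log(1/\beta)$ (Theorem~\ref{thm:learn}). Thus strategic behavior and ignorance of the prior together cost only a constant factor in the number of traders.

Finally, we return to the employee who cares what the forecast says. Suppose that about $k$ honest signals suffice to predict the outcome, that payments are bounded by a constant, and that each trader has a private stake of typical size $r$ in the forecast, with $1\le r\le k$. We show that $\Theta(kr+\sqrt k/\eps)$ traders are necessary and sufficient (Theorem~\ref{thm:stakes}). The term $kr$ is necessary even for mechanisms that offer no privacy. In this model, a private market is an optimal defense against manipulation even for a firm that places no value on privacy.

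The closest earlier work is that of \citet{WFA15}, \citet{CPV16}, and \citet{FW18}. The last obtains pure privacy for single trades over an unbounded horizon, with fee $\alpha$ and loss $\tilde O(1/(\alpha\eps))$. Our markets have a fixed closing time and limit each participant's total volume, so they do not conflict with the impossibility theorem of \citet{CPV16}. \citet{CKRW15} and \citet{DEK20} study private markets in which traders know their own values, so there is no outcome to be learned. \citet{Nak26} computes the subsidy caused by noisy observation of orders in classical microstructure models. Outside the privacy literature, \citet{Kyle85,Kyle89} studies noise and strategic trade under Gaussian priors. \citet{CDS10} show that traders bluff in scoring rule markets, and they obtain convergence rates by discounting later payments. Outside incentives are studied by \citet{DS10} and \citet{CGGK11} in games with few traders. Inequality~\eqref{eq:intro} can be viewed as a private, strategic, many-party counterpart of the agreement theorems of \citet{Aum76} and \citet{Aar05}.

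Our pricing rules are built from familiar parts. The call market is the exponential mechanism~\citep{MT07} applied to reported surplus, as in \citet{HK12}. The dynamic market is noisy gradient descent on prices, as in \citet{HHRW16}, and its loss bound is a regret bound~\citep{Zin03,CV10}. The idea that noise limits strategic influence appears in \citet{FLP98}, \citet{AS00}, \citet{MT07}, and \citet{SW23}, and adding up unilateral deviations is the smoothness method of \citet{Rou15}. The new step is to charge each trader's influence to the quadratic cost of her own orders. This makes the bound independent of the number of traders.

\section{Tools from Differential Privacy}\label{sec:tools}

Two databases are \emph{neighbors} if they differ in one entry. We write $D_\alpha$ for the R\'enyi divergence of order $\alpha$, $\KL$ for relative entropy, and $\TV$ for total variation distance. Logarithms are natural, and $\clip(x)$ is the point of $[-1,1]$ nearest to $x$.

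\begin{mydef}[\citealp{DMNS06,BS16}]
An algorithm $\cM$ is \emph{$\eps$-differentially private} if $\Pr[\cM(D)\in S]\le e^\eps\Pr[\cM(D')\in S]$ for all neighbors $D,D'$ and all events $S$. It is \emph{$\eps$-concentrated private} if $D_\alpha(\cM(D)\|\cM(D'))\le\alpha\eps^2/2$ for all neighbors and all $\alpha>1$.
\end{mydef}

The second notion is usually called $(\eps^2/2)$-zCDP. We use Pinsker's inequality, $\TV\le\sqrt{\KL/2}$, and the following facts.

\begin{lemma}[\citealp{BS16}]\label{lem:facts}
An $\eps$-differentially private algorithm is $\eps$-concentrated private. The adaptive composition of $T$ algorithms, each $(\eps/\sqrt T)$-concentrated private, is $\eps$-concentrated private. If $\cM$ is $\eps$-concentrated private, then $\KL(\cM(D)\|\cM(D'))\le m^2\eps^2/2$ whenever $D$ and $D'$ differ in $m$ entries, and $\cM$ is $(\eps^2/2+\eps\sqrt{2\log(1/\delta)},\,\delta)$-differentially private for every $\delta\in(0,1)$.
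\end{lemma}

For us, a database entry is a participant's \emph{plan}, which specifies her order after every possible history of prices. The output is the sequence $\vp$ of all published prices. Never trading is a plan, so participation is concealed too. The orders and profits of the other traders are functions of $\vp$, the outcome, and their own plans. By the billboard lemma~\citep{HHR14}, privacy of $\vp$ therefore gives joint differential privacy~\citep{KPRU14} against a coalition of everyone else.

\section{Markets That Protect Participants}\label{sec:markets}

\subsection{Orders and payments}

There are $n$ traders and one security, which pays the outcome $\om\in\{0,1\}$. Throughout, the privacy parameter $\eps$ and the \emph{slippage} parameter $\lambda$ satisfy
\[
0<4\eps\le\lambda\le1 .
\]
The life of the market is divided into $T$ rounds. In round $t$, the price is $p_t\in[0,1]$ and trader $i$ has an order $h_{i,t}\in[-1,1]$. She receives $h_{i,t}/T$ shares and pays $(p_th_{i,t}+\frac\lambda2h_{i,t}^2)/T$. Her total profit is
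\begin{equation}\label{eq:profit}
\Pi(h_i)=\frac1T\sum_{t=1}^T\Bigl(h_{i,t}(\om-p_t)-\frac\lambda2h_{i,t}^2\Bigr).
\end{equation}
The charge is that of the quadratic cost function $C(q)=\lambda Tq^2/2$ at the state whose price is $p_t$. There is no bid-ask spread: a trader who disagrees with the price at all expects to profit from a small order. The market maker's loss is $\sum_i\Pi(h_i)$, and the market's \emph{forecast} is the average price $\bar p=\frac1T\sum_{t=1}^Tp_t$.

\subsection{Two pricing rules}

The \emph{call market}, Algorithm~\ref{alg:call}, has $T=1$. Each plan is a downward-sloping demand curve, and the price is drawn from a distribution that peaks where the market clears.

\begin{algorithm}[h!]
\caption{Private call market}\label{alg:call}
\begin{algorithmic}
\STATE Each trader $i$ submits a nonincreasing function $h_i:[0,1]\to[-1,1]$; let $H=\sum_ih_i$
\STATE Draw and publish $p_1\in[0,1]$ with density $\rho(p)\propto\exp\bigl(\frac\eps2\int_0^pH(x)\,dx\bigr)$
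\STATE Execute the orders $h_{i,1}=h_i(p_1)$
\end{algorithmic}
\end{algorithm}

In the \emph{dynamic market}, Algorithm~\ref{alg:dyn}, traders see each price before they order, and their plans are unrestricted. The number of rounds only sets how finely time is divided. It must be large enough that $\kappa n\le1/2$, and none of our bounds depends on it.

\begin{algorithm}[h!]
\caption{Private dynamic market (any number of rounds $T\ge\eps^2n^2/4$)}\label{alg:dyn}
\begin{algorithmic}
\STATE Set $\kappa=\eps/(4\sqrt T)$, $\eta=1/(2\sqrt T)$, and $p_1=1/2$
\FOR{$t=1,\ldots,T$}
\STATE Collect and execute the orders $h_{i,t}\in[-1,1]$; let $H_t=\sum_ih_{i,t}$
\STATE Draw $\xi_t\in\{-1,1\}$ with mean $\kappa H_t$
\STATE Publish $p_{t+1}$, the point of $[0,1]$ nearest to $p_t+\eta\xi_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:basic}
The call market is $\eps$-differentially private, and the dynamic market is $\eps$-concentrated private. In both markets, for all plans and both outcomes,
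\begin{equation}\label{eq:loss}
\E\Bigl[\frac1T\sum_{t=1}^T\sum_{i=1}^nh_{i,t}(\om-p_t)\Bigr]\le\frac2\eps .
\end{equation}
In particular, the market maker's expected loss is at most $2/\eps$.
\end{theorem}

\begin{proof}
In the call market, replacing $h_i$ by $g$ multiplies the density by $e^{G}/\E_\rho e^{G}$, where $G(p)=\frac\eps2\int_0^p(g-h_i)$. Any two values of $G$ differ by at most $\eps$, so this factor lies in $[e^{-\eps},e^\eps]$. Since $\rho$ is Lipschitz and $\rho'=\frac\eps2H\rho$ almost everywhere, integration by parts gives
\[
\frac\eps2\,\E[H(p_1)(\om-p_1)]=\int_0^1(\om-p)\rho'(p)\,dp=1-(1-\om)\rho(1)-\om\rho(0)\le1 .
\]

In the dynamic market, fix the history before round $t$. Each value of $\xi_t$ has probability at least $1/4$, and changing one plan changes this probability by at most $\kappa$. The ratio of the two probabilities is at most $1+4\kappa\le e^{\eps/\sqrt T}$, so privacy follows from Lemma~\ref{lem:facts}. For the loss, note that
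\[
(\om-p_{t+1})^2\le(\om-p_t)^2-2\eta\xi_t(\om-p_t)+\eta^2 .
\]
Taking expectations and summing gives $2\eta\kappa\sum_t\E[H_t(\om-p_t)]\le\frac14+\eta^2T=\frac12$. Since $2\eta\kappa=\eps/(4T)$, this is~\eqref{eq:loss}.
\end{proof}

Inequality~\eqref{eq:loss} does not count the revenue from slippage. We will use that revenue in the equilibrium analysis. We will also need a refinement of privacy: two plans that usually place similar orders produce very similar prices. The proof is in the appendix.

\begin{lemma}\label{lem:influence}
In either market, let $P$ be the law of $\vp$ under plans $h_1,\ldots,h_n$, and let $P'$ be its law when $h_i$ is replaced by $g$. Then
\[
\KL(P\|P')\le\frac{\eps^2}8\,\E_P\Bigl[\frac1T\sum_{t=1}^T(g_t-h_{i,t})^2\Bigr].
\]
\end{lemma}

\section{Efficiency in Every Equilibrium}\label{sec:eq}

\subsection{Strategic traders}

A state $z$ is drawn from a common prior, independently of the market maker's coins. It determines $\om$ and the signals that each trader receives before each round. A trader's private coins count among her signals. A \emph{strategy} $h_i$ specifies $h_{i,t}$ as a measurable function of her signals so far and of $p_1,\ldots,p_t$. In the call market, it must be nonincreasing in $p_1$. Once $z$ is fixed, a strategy is a plan.

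Trader $i$ maximizes the expectation of $\Pi(h_i)+R_i(z,\vp)$, where $R_i$ is an arbitrary integrable \emph{outside payoff}. It can represent the effect on her of a decision based on the forecast, or retaliation by a manager who studies the prices. Let
\[
\bar R_i(z)=\sup_{\vp}R_i(z,\vp)-\inf_{\vp}R_i(z,\vp),\qquad r_i=(\E\bar R_i^2)^{1/2}.
\]
We call $r_i$ her \emph{stake}. Her \emph{regret} $\zeta_i$ in a strategy profile is the supremum of the expected gains she could obtain by changing her own strategy. A (Bayes--Nash) \emph{equilibrium} is a profile in which all regrets are zero.\footnote{Equilibria exist when all signals arrive at the start and their joint law is absolutely continuous with respect to the product of its marginals. This includes finite signal spaces and both settings of Section~\ref{sec:opt}. Under this condition, \citet{Bal88} proves existence for games with compact metric action sets and integrably bounded payoffs that are continuous in the actions. Here an action is a plan. Plans form a finite-dimensional cube in the dynamic market and a compact subset of $L^1[0,1]$ in the call market.}

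Fix a profile $h$. For random sequences $a$ and $b$, write
\[
\ip ab=\E\Bigl[\frac1T\sum_{t=1}^Ta_tb_t\Bigr],\qquad\|a\|^2=\ip aa ,
\]
where the expectation is always over $z$ and the prices \emph{generated by $h$}. For another strategy $g$, the quantity $\ip g{\om-p}$ is what $g$ would earn if it paid no slippage and had no effect on prices.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
In either market, for every prior, all outside payoffs, every strategy profile $h$, and all strategies $g_1,\ldots,g_n$,
\[
\sum_{i=1}^n\Bigl(\ip{g_i}{\om-p}-\lambda\|g_i\|^2\Bigr)\ \le\ W:=\frac2\eps+\frac{\eps^2}{4\lambda}\sum_{i=1}^nr_i^2+\sum_{i=1}^n\zeta_i .
\]
In particular, every equilibrium without outside payoffs has $W=2/\eps$.
\end{theorem}

The intuition is that traders claim any profit that the prices offer them, and together they claim at most $2/\eps$. The difficulty is that a trader who deviates changes the prices, and the other traders react. The usual argument from privacy bounds this effect by $O(\eps)$ for each trader, or $O(n\eps)$ in total. That is too large when most traders know very little. The next lemma shows that the effect is of second order. A small change of strategy moves prices little, and a trader with small orders has little riding on them.

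\begin{lemma}\label{lem:dev}
Let $J(g)=\ip g{\om-p}-\frac\lambda2\|g\|^2$. For every strategy $g$ of trader $i$, with $D=\|g-h_i\|$,
\[
J(g)-J(h_i)\le\zeta_i+\frac{16}{15}\eps D\|g\|+\frac3{16}\eps^2D^2+\frac14\eps r_iD .
\]
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $(z,\vp)$ under $h$, and let $P'$ be the law when trader $i$ switches to $g$. Denote the corresponding expectations by $\E$ and $\E'$. The profit $\Pi(g)$ is a fixed function of $(z,\vp)$, and $\E\,\Pi(g)=J(g)$. By the definition of regret,
\begin{equation}\label{eq:regret}
\zeta_i\ge J(g)-J(h_i)+(\E'-\E)\Pi(g)+(\E'-\E)R_i .
\end{equation}
The law of $z$ is the same under $P$ and $P'$. Let $K(z)$ be the relative entropy of $P$ from $P'$ conditional on $z$. By Lemma~\ref{lem:influence}, $\KL(P\|P')=\E K(z)\le\eps^2D^2/8$.

The two laws are mutually absolutely continuous. Let $\Lambda=dP'/dP$. Since $\log\Lambda\le2(\sqrt\Lambda-1)$,
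\[
\E(\sqrt\Lambda-1)^2=2-2\,\E\sqrt\Lambda\le-\E\log\Lambda\le\eps^2D^2/8 .
\]
Since $\lambda\le1$, we have $|\Pi(g)|\le\frac3{2T}\sum_t|g_t|$. Hence $|\Pi(g)|\le\frac32$ and $\E\,\Pi(g)^2\le\frac94\|g\|^2$. Writing $\Lambda-1=2(\sqrt\Lambda-1)+(\sqrt\Lambda-1)^2$ and applying Cauchy--Schwarz to the first term,
\[
|(\E'-\E)\Pi(g)|=|\E[(\Lambda-1)\Pi(g)]|\le\frac3{\sqrt8}\,\eps D\|g\|+\frac3{16}\eps^2D^2 .
\]
By Pinsker's inequality and Cauchy--Schwarz,
\[
|(\E'-\E)R_i|\le\E\Bigl[\bar R_i(z)\sqrt{K(z)/2}\Bigr]\le\eps r_iD/4 .
\]
Substitute both bounds into~\eqref{eq:regret} and use $3/\sqrt8<16/15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dev} to $g_i$, and put $x=\|g_i\|$ and $w=\|h_i\|$. Since $D\le x+w$, we have $Dx\le\frac54(x^2+w^2)$ and $D^2\le2(x^2+w^2)$. Also,
\[
\frac14\eps r_iD\le\frac{\lambda D^2}{16}+\frac{\eps^2r_i^2}{4\lambda}.
\]
Using $\eps\le\lambda/4$ and $\eps^2\le\lambda/16$, we obtain
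\[
J(g_i)-J(h_i)\le\zeta_i+\frac{\eps^2r_i^2}{4\lambda}+\Bigl(\frac13+\frac3{128}+\frac18\Bigr)\lambda(x^2+w^2).
\]
The number in parentheses is less than $1/2$. The term in $w^2$ is therefore canceled by the slippage in $J(h_i)$, and
\[
\ip{g_i}{\om-p}-\lambda\|g_i\|^2\le\ip{h_i}{\om-p}+\zeta_i+\frac{\eps^2r_i^2}{4\lambda}.
\]
Sum over $i$. Applying~\eqref{eq:loss} conditionally on $z$ gives $\sum_i\ip{h_i}{\om-p}\le2/\eps$.
\end{proof}

\subsection{Agreement, honesty, and accuracy}

In the dynamic market, let $\theta_{i,t}$ be the expectation of $\om$ given everything trader $i$ knows in round $t$, and let $d_{i,t}=\theta_{i,t}-p_t$. Her \emph{honest order} is $h^*_{i,t}=\clip(d_{i,t}/\lambda)$. It maximizes her expected profit from the current round.

\begin{theorem}\label{thm:agree}
In the dynamic market, every profile satisfies
\[
\frac1T\sum_{t=1}^T\sum_{i=1}^n\E\min\Bigl\{\frac{d_{i,t}^2}{4\lambda},\frac{|d_{i,t}|}2\Bigr\}\le W .
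\]
In every equilibrium, each trader $i$ satisfies $\|h_i-h_i^*\|\le\frac\eps\lambda\bigl(3\|h_i^*\|+r_i\bigr)$.
\end{theorem}

\begin{proof}
Every strategy $g$ of trader $i$ satisfies $\ip g{\om-p}=\ip g{d_i}$. For a real number $d$, the choice $g=\clip(d/(2\lambda))$ gives $gd-\lambda g^2\ge\min\{d^2/(4\lambda),|d|/2\}$. The first claim now follows from Theorem~\ref{thm:main}.

For the second, $h^*_{i,t}$ maximizes the $\lambda$-strongly concave function $x\mapsto xd_{i,t}-\lambda x^2/2$ on $[-1,1]$. Hence $J(h_i^*)-J(h_i)\ge\lambda D^2/2$, where $D=\|h_i^*-h_i\|$. Lemma~\ref{lem:dev} and $\eps^2\le\lambda/16$ give $\frac{125}{256}\lambda D^2\le\eps D(\frac{16}{15}\|h_i^*\|+\frac14r_i)$, which implies the claim.
\end{proof}

Setting $\lambda=4\eps$ gives~\eqref{eq:intro}. The second claim limits bluffing and delay. A trader with no outside stake departs from her honest orders by at most a fraction $3\eps/\lambda$ of their size, however small they are.

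For the remaining results it is convenient to name one regime. We call a profile a \emph{near-equilibrium} if
\[
\lambda=4\eps,\qquad\sum_i\zeta_i\le1/\eps,\qquad\sum_ir_i^2\le16/\eps^2 .
\]
Then $W\le4/\eps$. With $\lambda=4\eps$, every equilibrium without outside payoffs is a near-equilibrium. Stakes enter through their Euclidean norm, so a subsidy of order $r\sqrt n$ withstands stakes that total $rn$.

Under any prior, the forecast is almost as good as the average opinion of any large group, although the market maker does not know which group is informed.

\begin{corollary}\label{cor:pool}
Let each of $m$ traders form a prediction $f_i\in[0,1]$ from her initial signal, and let $F$ be the average of these predictions. In every near-equilibrium of either market,
\[
\E(\om-\bar p)^2\le\E(\om-F)^2+\frac{16}{\sqrt m}+\frac8{\eps m}.
\]
\end{corollary}

\begin{proof}
Let $\gamma=\min\{1,1/(\eps\sqrt m)\}$. Take $g_{i,t}=\gamma(f_i-p_t)$ for the $m$ traders and $g_i=0$ for the rest. Theorem~\ref{thm:main} gives
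\[
\ip{F-p}{\om-p}\le\frac4{\eps m\gamma}+4\eps\gamma\le\frac8{\sqrt m}+\frac4{\eps m}.
\]
By convexity, $\E(\om-\bar p)^2\le\|\om-p\|^2\le\E(\om-F)^2+2\ip{F-p}{\om-p}$.
\end{proof}

Neither the loss bound nor~\eqref{eq:intro} can be improved by more than a constant factor. The proof is in the appendix.

\begin{proposition}\label{prop:tight}
Let $n\ge1/\eps$, and consider any $\eps$-concentrated private pricing rule with profits~\eqref{eq:profit}. Its worst-case expected loss is at least $1/(64\eps)$. There is also a prior under which the left side of~\eqref{eq:intro} is at least $3/16$ for every strategy profile.
\end{proposition}

\section{Optimality of the Forecast}\label{sec:opt}

\subsection{Matching the best private algorithm}

Suppose that $\om$ is a fair coin and that each trader receives one signal $s_i$ at the start. Given $\om$, the signals are independent, with laws $P_i$ if $\om=1$ and $Q_i$ if $\om=0$. These laws are arbitrary and may differ across traders. Let $M_i=(P_i+Q_i)/2$, and define $v_i$ by $dP_i=(1+v_i)\,dM_i$. Then $dQ_i=(1-v_i)\,dM_i$, $|v_i|\le1$, and $\E_{M_i}v_i=0$. Put
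\[
\Gamma_i=\E_{M_i}\min\{v_i^2,\ \eps|v_i|\},\qquad\Gamma=\sum_{i=1}^n\Gamma_i .
\]

To reach very small errors, we also consider the \emph{$m$-desk market}. It assigns each trader publicly, independently, and uniformly at random to one of $m$ simultaneous call markets, each with $\lambda=4\eps$. Its forecast is $1$ if more than half of the prices exceed $1/2$, and $0$ otherwise. A trader affects only her own desk. This market is therefore $\eps$-differentially private, and its expected loss is at most $2m/\eps$.

\begin{theorem}\label{thm:learn}
There is a universal constant $C$ such that the following hold for all $P_i$ and $Q_i$.
\begin{enumerate}
\item[(a)] In every near-equilibrium of either market, $\E|\om-\bar p|\le11/\sqrt\Gamma$.
\item[(b)] If $\Gamma\ge Cm$ and there are no outside payoffs, then in every equilibrium of the $m$-desk market the forecast is wrong with probability at most $2e^{-m}$.
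\item[(c)] Let $A\in[0,1]$ be the output of any algorithm that knows the prior and receives $s_1,\ldots,s_n$. If it is $\eps$-differentially private, then $\E|\om-A|\ge\frac14e^{-6\Gamma}$. If it is $\eps$-concentrated private, then $\E|\om-A|\ge\frac14e^{-4\Gamma(1+\Gamma)}$.
\end{enumerate}
\end{theorem}

By (a) and (c), along any sequence of instances on which some private algorithm has vanishing error, so does every equilibrium of both markets. By (b) and (c), the value of $\Gamma$ needed for error $\beta\le1/8$ under pure privacy is $\Theta(\log(1/\beta))$, both for the best algorithm and for the worst equilibrium.

For identically distributed signals, \citet{CKMSU19} characterized the private sample complexity and showed that a clamped likelihood ratio test attains it. Our proof of (c) adapts their coupling, and our proof of (a) uses a statistic like theirs. The market maker cannot compute this statistic, since he knows neither the signals nor their laws. Each trader can bet on her own term of it, however, and Theorem~\ref{thm:main} says that these bets cannot be very profitable. We prove (a) here and defer (b) and (c) to the appendix.

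\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
We may assume that $\Gamma\ge1$. Let $y=2\om-1$, $c_i=\clip(v_i/\eps)$, and $f_i=(c_i-\E_{M_i}c_i)/2$, all evaluated at the realized signals. Then $|f_i|\le1$ and
\[
\E[f_i\mid\om]=\frac y2\,\E_{M_i}[v_ic_i]=\frac{y\Gamma_i}{2\eps},\qquad
\E f_i^2\le\frac14\E_{M_i}c_i^2\le\frac{\Gamma_i}{4\eps^2}.
\]
By conditional independence, $\sum_if_i=y\Gamma/(2\eps)+N$ with $\E N^2\le\Gamma/(4\eps^2)$. Since $y(\om-\bar p)=|\om-\bar p|$,
\[
\sum_i\ip{f_i}{\om-p}\ge\frac{\Gamma\,\E|\om-\bar p|-\sqrt\Gamma}{2\eps}.
\]
Apply Theorem~\ref{thm:main} to the orders $g_{i,t}=f_i/\sqrt\Gamma$, which do not depend on prices. Here $\lambda\sum_i\|g_i\|^2\le1/\eps$, so
\[
\frac{\sqrt\Gamma\,\E|\om-\bar p|-1}{2\eps}-\frac1\eps\le\frac4\eps .
\]
Rearranging proves the claim.
\end{proof}

Some assumption on the signals is needed for a result of this kind. Suppose that $\om$ is the parity of two independent fair bits, each known to half of the traders. A private algorithm learns $\om$ easily when $n$ is large. But each trader's signal is independent of $\om$. In any mechanism whose payments depend on the actions and on $\om$, an equilibrium of the game without signals therefore remains an equilibrium, and it reveals nothing.

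\subsection{Withstanding outside incentives}

We now ask how many traders are needed when each cares more about the forecast than about anything the mechanism can pay her. A bias of known size and direction could be offset by a side payment, so we let the stakes be private.

Fix $k\ge2$ and $r\ge1$. A project has quality $u\in(-1,1)$, drawn from the law $\nu$ with density proportional to $(1-u^2)^{k-1}$. The outcome is $\om=\one\{u>0\}$. Given $u$, the signals $s_i\in\{-1,1\}$ are independent with mean $u$. This is the beta-Bernoulli model. Typically $|u|$ is of order $k^{-1/2}$, so about $k$ honest signals are needed to predict $\om$. Trader $i$ also privately observes $b_i\sim N(0,r^2)$, independent of everything else. If the published forecast is $A$, her outside payoff is $b_iA$.

A \emph{bounded mechanism} is any game, one-shot or dynamic, that produces a forecast $A\in[0,1]$ from the traders' actions and its own coins. After $\om$ is revealed, it pays each trader an amount in $[-2,2]$. It may depend on $n$, $k$, and $r$. It need not be private, limit its total loss, or make participation voluntary. Both of our markets are bounded mechanisms with $A=\bar p$.

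\begin{theorem}\label{thm:stakes}
Let $k\ge2$, $1\le r\le k$, and $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] Suppose that $n\ge L(kr+\sqrt k/\eps)$ with $L\ge8$. Run either market with privacy parameter $\min\{\eps,1/\sqrt{nr}\}$ and slippage $\lambda=4\sqrt{r/n}$. Then every equilibrium has $\E|\om-\bar p|\le9L^{-1/4}$.
\item[(b)] If $n\le kr/256$, then every equilibrium of every bounded mechanism has $\E|\om-A|\ge1/64$. The same holds if $n\le\sqrt k/(2\eps)$ and the forecast is $\eps$-concentrated private.
\end{enumerate}
\end{theorem}

Thus, for any fixed error below $1/64$, the number of traders needed is $\Theta(kr+\sqrt k/\eps)$. Privacy at any level $\eps\ge1/(r\sqrt k)$ changes this number by only a constant factor. Part (a) is another application of Theorem~\ref{thm:main} and is proved in the appendix.

The idea of (b) is that accuracy requires a trader's effect on the forecast to follow her signal, while her incentives make it follow her stake. By the envelope theorem, her effect is the derivative of her utility with respect to $b_i$. A weak signal changes her utility very little, so on average it changes this derivative very little.

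\begin{proof}[Proof of Theorem~\ref{thm:stakes}(b)]
Since $u^2$ has the $\mathrm{Beta}(1/2,k)$ distribution,
\[
\sigma^2:=\E u^2=\frac1{2k+1},\qquad\E u^4=\frac3{(2k+1)(2k+3)}\le3\sigma^4,\qquad\E\frac{u^2}{1-u^2}=\frac1{2k-2}\le\frac1k .
\]
By H\"older's inequality, $\E|u|\ge\sigma^3/\sqrt{\E u^4}\ge\sigma/\sqrt3$. Hence $\E[\om u]=\E|u|/2\ge\sigma/4$.

We first relate accuracy to the traders' effects, using the fingerprinting identity for beta priors~\citep{SU17}. Let $S=\sum_is_i$. Then $\E[u\mid s_1,\ldots,s_n]=S/(n+2k)$, and $A$ is independent of $u$ given the signals. It follows that $\E[AS]=(n+2k)\E[Au]$, or equivalently
\[
2k\,\E[Au]=\sum_iI_i,\qquad\text{where } I_i=\E[A(s_i-u)] .
\]
By Cauchy--Schwarz and $\sqrt{2k+1}\le\frac85\sqrt k$,
\begin{equation}\label{eq:finger}
\sqrt{\E(\om-A)^2}\ge\frac{\E[(\om-A)u]}\sigma\ge\frac14-\frac4{5\sqrt k}\sum_iI_i .
\end{equation}

We next bound $I_i$ using incentives. Let $\tau_i=(s_i,b_i)$ be trader $i$'s type, and define
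\[
a_i(u,\tau)=\E[A\mid u,\tau_i=\tau]-\E[A\mid u],\qquad V_i=\E\,a_i(u,\tau_i)^2 .
\]
Given $u$, the types are independent, so the variables $a_i=a_i(u,\tau_i)$ are projections of $A$ onto mutually orthogonal spaces of mean-zero functions. Bessel's inequality gives $\sum_iV_i\le\E\Var(A\mid u)\le1/4$. Since $s_i-u$ and $a_i$ both have mean zero given $u$, we also have $I_i=\E[a_i(s_i-u)]=\E[a_is_i]$.

Fix $i$, and let $\pi(u,\tau)\in[-2,2]$ be her expected payment given $u$ when she plays as type $\tau$. After seeing signal $s$, her posterior on $u$ is $(1+su)\,d\nu$. Up to a term that does not depend on her play, the most that type $(s,b)$ can obtain by playing as some type is
\[
U_s(b)=\sup_\tau\int(1+su)\bigl(\pi(u,\tau)+b\,a_i(u,\tau)\bigr)\,d\nu(u).
\]
This function is convex and $1$-Lipschitz in $b$. In equilibrium, the supremum is attained at $\tau=(s,b)$ for almost every $b$. Therefore $U_s'(b)=\E[a_i\mid s_i=s,b_i=b]$ almost everywhere. Gaussian integration by parts gives
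\begin{equation}\label{eq:stein}
I_i=\frac12\E\bigl[U_1'(b_i)-U_{-1}'(b_i)\bigr]=\frac1{2r^2}\E\bigl[b_i\bigl(U_1(b_i)-U_{-1}(b_i)\bigr)\bigr].
\end{equation}
Type $(-s,b)$ can play as type $(s,b)$. So, for almost every $b$,
\[
U_s(b)-U_{-s}(b)\le2\int|u|\bigl(2+|b|\,|a_i(u,(s,b))|\bigr)\,d\nu(u).
\]
We have $\E|u|\le k^{-1/2}$. By the symmetry of $\nu$, we also have $\int\frac{u^2}{1+su}\,d\nu=\E\frac{u^2}{1-u^2}\le1/k$. Cauchy--Schwarz then gives
\[
\int|u|\,|a_i(u,(s,b))|\,d\nu\le\sqrt{\E[a_i^2\mid s_i=s,b_i=b]/k}\le\sqrt{2\,\E[a_i^2\mid b_i=b]/k}.
\]
These bounds hold for both values of $s$, so
\[
|U_1(b)-U_{-1}(b)|\le\frac2{\sqrt k}\Bigl(2+|b|\sqrt{2\,\E[a_i^2\mid b_i=b]}\Bigr).
\]
Substitute this into~\eqref{eq:stein}. Using $\E|b_i|\le r$, $\E b_i^4=3r^4$, and Cauchy--Schwarz, we obtain
\[
I_i\le\frac1{\sqrt k}\Bigl(\frac2r+\sqrt{6V_i}\Bigr),\qquad\text{and hence}\qquad
\sum_iI_i\le\frac1{\sqrt k}\Bigl(\frac{2n}r+\sqrt{\frac{3n}2}\Bigr).
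\]
By~\eqref{eq:finger},
\[
\sqrt{\E(\om-A)^2}\ge\frac14-\frac{2n}{kr}-\frac{\sqrt n}k .
\]
If $n\le kr/256$ and $r\le k$, the right side is at least $1/8$.

Finally, suppose that the forecast is $\eps$-concentrated private. Changing $s_i$ changes one plan, which by Pinsker's inequality changes the mean of $A$ by at most $\eps/2$. Thus
\[
I_i=\E\Bigl[\frac{1-u^2}2\bigl(\E[A\mid u,s_i=1]-\E[A\mid u,s_i=-1]\bigr)\Bigr]\le\frac\eps4 .
\]
If $n\le\sqrt k/(2\eps)$, the right side of~\eqref{eq:finger} is at least $\frac14-\frac1{10}>\frac18$. In both cases, $\E|\om-A|\ge\E(\om-A)^2\ge1/64$.
\end{proof}

\section{Discussion}

We have shown that a market can protect each participant's whole strategy, run on a bounded subsidy, and aggregate information in every equilibrium. The noise that conceals a trader also limits what she can gain by misleading others or by moving the forecast. In the two settings of Section~\ref{sec:opt}, the resulting markets need only a constant factor more traders than the best alternatives.

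The results have limits. Traders are risk neutral, share a prior, hold one account each, deviate alone, and cannot affect the outcome. The loss bound holds in expectation, as in \citet{CPV16}. The dynamic market limits the rate of trade, so a participant who arrives late can buy only a fraction of a share. Its guarantees also concern averages over time and not the closing price.

Several questions remain. We do not know whether~\eqref{eq:intro} can be achieved under pure differential privacy when information arrives over time. We also do not know whether one market can attain error $e^{-\Omega(\Gamma)}$ without fixing a target error in advance, as the $m$-desk market does. Finally, the lower bound in Theorem~\ref{thm:stakes} stops growing when $r$ exceeds $k$, and the right number of traders in that range is open.

\newpage
\appendix
\section*{APPENDIX}
\setcounter{section}{1}

\subsection{Omitted Proofs from Section~\ref{sec:markets}}

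\begin{proof}[Proof of Lemma~\ref{lem:influence}]
In the dynamic market, fix the history before round $t$. Let $a$ and $a'$ be the means of $\xi_t$ under the two profiles. Then $a'-a=\kappa(g_t-h_{i,t})$ and $|a'|\le1/2$. The relative entropy between the two laws of $\xi_t$ is at most their $\chi^2$-divergence, which is
\[
\frac{(a-a')^2}{1-a'^2}\le\frac43\kappa^2(g_t-h_{i,t})^2=\frac{\eps^2}{12T}(g_t-h_{i,t})^2 .
\]
The chain rule for relative entropy gives the claim.

In the call market, let $G(p)=\frac\eps2\int_0^p(g-h_i)$. Since $|G-\E_PG|\le\eps\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\KL(P\|P')=\log\E_Pe^{G-\E_PG}\le\Var_P(G).
\]
The total demand $H$ is nonincreasing, so $\log\rho$ is concave. Let $p^\circ$ maximize $\rho$. Then $\rho$ is nonincreasing on $[p^\circ,1]$, and Cauchy--Schwarz gives
\[
\int_{p^\circ}^1(G(p)-G(p^\circ))^2\rho(p)\,dp
\le\int_{p^\circ}^1G'(x)^2\int_x^1(p-p^\circ)\rho(p)\,dp\,dx
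\le\frac12\int_{p^\circ}^1G'(x)^2\rho(x)\,dx .
\]
The same argument applies on $[0,p^\circ]$. Therefore
\[
\Var_P(G)\le\E_P(G-G(p^\circ))^2\le\frac12\E_P(G')^2=\frac{\eps^2}8\E_P(g-h_i)^2 .\qedhere
\]
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:eq}}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\om$ be a fair coin. Suppose that $m=\lfloor1/\eps\rfloor\ge3/(4\eps)$ traders know $\om$ and that the others know nothing. Under any strategies, with the traders' coins fixed, changing $\om$ changes at most $m$ plans. By Lemma~\ref{lem:facts} and Pinsker's inequality, the two laws of $\vp$ are within total variation distance $1/2$. Hence $\E|\om-p_t|\ge1/4$ for every $t$.

If the informed traders always order $(2\om-1)/4$ and the others order zero, the expected loss is at least $m(\frac1{16}-\frac\lambda{32})\ge1/(64\eps)$. This is an average over the two outcomes, so it holds for one of them. For the second claim, $\min\{d^2,8\eps|d|\}\ge4\eps d^2$ when $|d|\le1$. The informed traders therefore contribute at least $4\eps m/16\ge3/16$ to the left side of~\eqref{eq:intro}.
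\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
The \emph{weight} of a desk is the sum of $\Gamma_i$ over its traders. Call a desk \emph{light} if its weight is less than $\Gamma/(2m)$. The total weight of a fixed set of $\lceil m/4\rceil$ desks is a sum of independent variables in $[0,1]$ with mean at least $\Gamma/4$. If all of these desks are light, the total is below half its mean. By the Chernoff bound and a union bound, the probability that at least $m/4$ desks are light is at most $2^me^{-\Gamma/32}$.

Fix an assignment with fewer than $m/4$ light desks. It is public and has positive probability, so the traders at each desk play an equilibrium of their own call market. Say that a desk \emph{errs} if its price is at distance at least $1/2$ from $\om$. By part (a) and Markov's inequality, conditional on either outcome, a desk that is not light errs with probability at most $q=44\sqrt{2/C}$. Given $\om$, the prices at different desks are independent.

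If the forecast is wrong, at least $m/2$ desks err, and at least $m/4$ of them are not light. For $q\le1$, this has probability at most $2^mq^{m/4}$. If $C$ is a sufficiently large constant, both $2^me^{-Cm/32}$ and $2^mq^{m/4}$ are at most $e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(c)]
Let $B$ be a random bit with mean $A$. It has the same privacy guarantee as $A$, and $\Pr[B\ne\om]=\E|\om-A|$. Let $\mathsf P$, $\mathsf Q$, and $\mathsf M$ be the laws of $B$ when the input is drawn from $\prod_iP_i$, $\prod_iQ_i$, and $\prod_iM_i$. Define
\[
w_i=v_i\one\{|v_i|\le\eps\}-\E_{M_i}\bigl[v_i\one\{|v_i|\le\eps\}\bigr],\qquad dP_i'=(1+w_i)\,dM_i .
\]
Then $|w_i|\le2\eps\le1/2$. Since $\log(1+w)\ge w-w^2$ for $w\ge-1/2$,
\[
\KL(M_i\|P_i')\le\E_{M_i}w_i^2\le\Gamma_i .
\]
The function $v_i-w_i$ equals $v_i\one\{|v_i|>\eps\}$ minus its mean, so
\[
\TV(P_i,P_i')=\tfrac12\E_{M_i}|v_i-w_i|\le\E_{M_i}\bigl[|v_i|\one\{|v_i|>\eps\}\bigr]\le\Gamma_i/\eps .
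\]
An optimal coupling gives a randomized map that takes $P_i'$ to $P_i$ and changes its input with probability at most $\Gamma_i/\eps$. Since $M_i\le2P_i'$, it changes an input drawn from $M_i$ with probability at most $2\Gamma_i/\eps$. Apply these maps independently to the coordinates of $s$, and call the result $\tilde s$. If $s\sim\prod_iM_i$, the number $N$ of changed coordinates satisfies
\[
\E N\le2\Gamma/\eps,\qquad\E N^2\le4\Gamma^2/\eps^2+2\Gamma/\eps .
\]

Compare the pair $(s,B(s))$ for $s\sim\prod_iM_i$ with the pair $(s,B(\tilde s))$ for $s\sim\prod_iP_i'$. Their second components have laws $\mathsf M$ and $\mathsf P$. By data processing, the chain rule, and convexity of relative entropy,
\[
\KL(\mathsf M\|\mathsf P)\le\Gamma+\E\,\KL\bigl(B(s)\|B(\tilde s)\bigr),
\]
where the expectation is over $s\sim\prod_iM_i$ and $\tilde s$. Under pure privacy, the last term is at most $\eps\E N\le2\Gamma$. Under concentrated privacy, it is at most $\eps^2\E N^2/2\le2\Gamma^2+\Gamma$. Thus $\KL(\mathsf M\|\mathsf P)\le K$, where $K=3\Gamma$ or $K=2\Gamma(1+\Gamma)$, respectively. Replacing $v_i$ by $-v_i$ gives $\KL(\mathsf M\|\mathsf Q)\le K$.

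Let $a=\mathsf P(0)$ and $b=\mathsf Q(1)$, so that $\E|\om-A|=(a+b)/2$. By Jensen's inequality and Cauchy--Schwarz,
\[
e^{-K}\le\exp\Bigl(\E_{\mathsf M}\log\frac{\sqrt{\mathsf P\mathsf Q}}{\mathsf M}\Bigr)
\le\sqrt{a(1-b)}+\sqrt{b(1-a)}\le\sqrt{2(a+b)} .
\]
Hence $\E|\om-A|\ge\frac14e^{-2K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stakes}(a)]
Let $\eps_0=\min\{\eps,1/\sqrt{nr}\}$. Since $n\ge16r$ and $r\ge1$, we have $4\eps_0\le\lambda\le1$. Each stake is at most $r$. In equilibrium, Theorem~\ref{thm:main} therefore holds with
\[
W\le\frac2{\eps_0}+\frac{\eps_0^2nr^2}{4\lambda}\le\frac2\eps+3\sqrt{nr}.
\]
Take $g_{i,t}=s_i$ and let $S=\sum_is_i$. Then $\E[S(\om-\bar p)]\le W+\lambda n\le2/\eps+7\sqrt{nr}$. Moreover, $\E(S-nu)^2\le n$ and $u(\om-\bar p)=|u|\,|\om-\bar p|$. It follows that
\[
\E\bigl[|u|\,|\om-\bar p|\bigr]\le\Delta:=\frac2{n\eps}+8\sqrt{\frac rn},
\qquad\text{and}\qquad
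\Delta\sqrt k\le\frac2L+\frac8{\sqrt L}\le\frac9{\sqrt L}.
\]
The density of $u$ is at most $\sqrt k$, because
\[
\int_{-1}^1(1-u^2)^{k-1}\,du\ge\int_{-1/\sqrt k}^{1/\sqrt k}(1-ku^2)\,du=\frac4{3\sqrt k}.
\]
For every $x>0$, we thus have $\E|\om-\bar p|\le\Pr[|u|\le x]+\Delta/x\le2x\sqrt k+\Delta/x$. The best choice of $x$ gives $\E|\om-\bar p|\le(8\Delta\sqrt k)^{1/2}\le9L^{-1/4}$.
\end{proof}

\end{document}
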